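# A Market Test for the Existence of a Martingale with Black-Scholes Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when two multivariate lognormal laws are the marginals of a martingale. Suppose that every exchange rate between the assets, cash included, has positive forward variance. Suppose also that both covariance matrices exceed a threshold, polynomial in the number of assets and in the ratio of the extreme forward variances. We show that a martingale then exists if and only if the forward covariance is copositive in every numéraire, a condition equivalent to the nonnegativity of calendar spreads on a family of basket options. The two laws may be arbitrarily close, and the martingale can be chosen to be a local volatility model. At any nondegenerate volatility level, copositivity remains sufficient after adding one large enough factor with distinct nonzero loadings. We deduce that the existence problem is coNP-hard, even when the first marginal consists of independent assets with a fixed volatility. With ten or more assets, no finite system of linear matrix inequalities describes it.

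**Keywords:** Calendar arbitrage, convex order, basket options, copositive matrices, local volatility.

## 1 Introduction

By the theorem of Strassen (1965), state price measures at two maturities are the marginals of a martingale exactly when every convex payoff is worth at least as much at the later date. With one asset, it is enough to compare calls, and Davis and Hobson (2007) turn this into an explicit test on finitely many quotes. With several assets, the cone of convex payoffs is much larger. D'Aspremont (2005) proposes semidefinite tests for each maturity separately, based on the prices of products of payoffs. He leaves open the problem of finding tractable conditions for a martingale with given marginals.

We study this problem for the marginals of the multivariate Black-Scholes model. The usual way to rule out calendar arbitrage here is to require the forward covariance matrix of log prices to be positive semidefinite. We show that the relevant property is a weaker one, *copositivity in every numéraire*. It is always necessary, and we prove three results about it.

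- It is also sufficient when all exchange rates have positive forward variance and the total covariances exceed a threshold (Theorem 6). The threshold depends on the number of assets and on the ratios of the forward variances, but not on their size.
- At any nondegenerate volatility level, it is sufficient after adding to the forward covariance a large enough rank one term with distinct nonzero loadings (Theorem 8).
- As a result, at every fixed volatility level the existence problem is coNP-hard, and it has no semidefinite description for ten or more assets (Theorem 9).

The open problem thus has a negative answer already for lognormal marginals. In the regime of Theorem 6, it has an exact answer in terms of traded options, and this answer is a semidefinite program for up to four assets.

For Gaussian vectors with equal means, the convex order is the semidefinite order on covariances; see Jourdain and Pagès (2024), who go on to compare Gaussian mixtures. For general laws, basket options do not determine the convex order (Pinelis 2025, Guéant 2026). A different order on lognormal vectors is studied in *The Dividing-the-Pie Order* (2026). In statistical terms, our problem is the comparison of two Gaussian shift experiments on a finite parameter set. When the parameter ranges over a linear space instead, the answer is again the semidefinite order (Hansen and Torgersen 1974).

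The closest results are those of Farooq, Fritz, Haapasalo and Tomamichel (2024), which build on Mu, Pomatto, Strack and Tamuz (2021) and are extended to nondiscrete laws by Haapasalo (2026). In our language, they start from strict inequalities between the prices of convex and concave power payoffs, and between certain limits of these prices. They obtain the convex order after compounding many independent returns, or after multiplying both laws by a suitable independent factor. We use the same payoffs. Their conditions are sufficient and generically necessary, while Theorem 6 is an equivalence that covers the boundary of the copositive cone, needs no minimal gap between the two laws, and produces a diffusion.

Our method uses the fact that, with several assets, the forward equation of Dupire (1994) does not determine the local covariance. We replace an indefinite constant covariance by a positive semidefinite local one that moves the marginals in the same way. The estimates are modeled on the lower bounds of Melin (1971) for differential operators and on the commutator method of Hörmander (1967), though we use no result from that theory.

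The rest of this section describes the market. Section 2 sets up the forward equation and proves the three theorems. Section 3 treats an example with three assets.

### 1.1 Two Period Model

There are $n$ assets $x_1,\ldots,x_n$ with forward price one, together with cash $x_0=1$. For $\Sigma\succeq0$, let $\mu_\Sigma$ be the law of $(e^{u_1},\ldots,e^{u_n})$, where $u$ is Gaussian with covariance $\Sigma$ and mean $-\frac12\operatorname{diag}\Sigma$. We set $u_0=0$. The state price measures at the two maturities are $\mu_{\Sigma_1}$ and $\mu_{\Sigma_2}$, and the *forward covariance* is
$$\Delta=\Sigma_2-\Sigma_1 .$$

Indices run from $0$ to $n$, and $e_0,\ldots,e_n$ is the standard basis. We border covariance matrices with a zero row and column of index $0$. We write $A\bullet B=\operatorname{tr}(AB)$, and $|\cdot|$ for the Euclidean or Frobenius norm. The forward variance of the exchange rate $x_j/x_i$ is
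$$D_{ij}=\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}.$$
With asset $i$ as numéraire, the forward covariance becomes the $n\times n$ matrix
$$\Delta^{(i)}_{jk}=(e_j-e_i)^T\Delta(e_k-e_i)=\tfrac12(D_{ij}+D_{ik}-D_{jk}),\qquad j,k\ne i .$$

We say that the two marginals are *joined by a local volatility model* if there is a continuous martingale $x(s)$, $s\in[0,1]$, such that $x(s)$ has law $\mu_{\Sigma_1+s\Delta}$ for every $s$ and
$$d\langle x_j,x_k\rangle=x_jx_k\,a_{jk}(s,x)\,ds,$$
where $a$ is smooth and positive semidefinite.

### 1.2 Power Payoffs

For $\lambda\in\mathbb R^{n+1}$ with $\sum_j\lambda_j=1$, the product $x^\lambda=\prod_jx_j^{\lambda_j}$ has price
$$\mathbf E_{\mu_\Sigma}[x^\lambda]=\exp\left(\tfrac12\,\Sigma\bullet Q(\lambda)\right),\qquad Q(\lambda)=\lambda\lambda^T-\operatorname{diag}\lambda. \tag{1}$$
Fix $i$ and put $\theta_j=-\lambda_j$ for $j\ne i$. The rows of $Q$ sum to zero, and comparing entries gives
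$$Q=-\sum_{j<k}\lambda_j\lambda_k(e_j-e_k)(e_j-e_k)^T=(\lambda-e_i)(\lambda-e_i)^T+\sum_{j\ne i}\theta_j(e_i-e_j)(e_i-e_j)^T .$$
The calendar spread on $x^\lambda$ therefore has the sign of
$$\Delta\bullet Q=-\sum_{j<k}D_{jk}\lambda_j\lambda_k=\theta^T\Delta^{(i)}\theta+\sum_{j\ne i}D_{ij}\theta_j. \tag{2}$$
The payoff is convex when $\theta\ge0$, and for large $\theta$ the quadratic term dominates. This suggests the following condition.

### 1.3 Copositivity

**Definition 1.** The matrix $\Delta$ is *copositive in every numéraire* if $\theta^T\Delta^{(i)}\theta\ge0$ for all $\theta\in\mathbb R^n_+$ and all $i=0,\ldots,n$.

For $n\le2$, every vector with zero sum has the form $\pm\sum_j\theta_j(e_j-e_i)$ with $\theta\ge0$, so the condition means $\Delta\succeq0$. For $n\ge3$ it is weaker. A matrix of size at most four is copositive exactly when it is the sum of a positive semidefinite matrix and an entrywise nonnegative one (Diananda 1962). For $n\le4$, Definition 1 is thus a semidefinite feasibility problem.

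## 2 No Arbitrage Conditions

We first explain when two covariances move lognormal marginals in the same way. We then construct a positive semidefinite covariance that is equivalent to $\Delta$ in this sense.

Throughout, $R\ge1$ bounds the normalized forward variances and $\sigma>0$ is a volatility level. The letter $C$ denotes a positive quantity bounded by $(2nR)^c$ and independent of $\sigma$. The symbol $C_\sigma$ denotes one bounded by $(2nR(\sigma+1/\sigma))^c$. Here $c$ is an absolute constant, and all three may change from line to line.

### 2.1 The Forward Equation

On functions of $u\in\mathbb R^n$, let $\partial_j=\partial/\partial u_j$ for $j\ge1$, and let $\partial_0=1-\sum_{j\ge1}\partial_j$. The *gamma matrix* of $g$ is
$$(M_g)_{jk}=\partial_j\partial_kg-\delta_{jk}\partial_jg,\qquad 0\le j,k\le n .$$
It is symmetric and its rows sum to zero. If $g(u)=f(x)$ with $f$ homogeneous of degree one in $(x_0,\ldots,x_n)$, Euler's identity gives $(M_g)_{jk}=x_jx_k\,\partial^2f/\partial x_j\partial x_k$.

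Let $u(s)$ be the vector of log prices under $\mu_{\Sigma_1+s\Delta}$. For smooth $g$ growing at most exponentially together with its first two derivatives, the Gaussian interpolation formula reads
$$\frac{d}{ds}\mathbf E[g(u(s))]=\tfrac12\mathbf E[\Delta\bullet M_g(u(s))]. \tag{3}$$
It holds whether or not $\Delta\succeq0$. It first gives a market reading of Definition 1, one direction of which is the interpolation argument of Kahane (1985).

**Proposition 2.** *The matrix $\Delta$ is copositive in every numéraire if and only if each basket option*
$$\Big(x_i-\sum_{j\ne i}w_jx_j\Big)^+,\qquad w\ge0,\quad i=0,\ldots,n, \tag{4}$$
*is worth at least as much under $\mu_{\Sigma_2}$ as under $\mu_{\Sigma_1}$. This holds whenever the two laws are the marginals of a martingale.*

**Proof.** Suppose the option prices are ordered, and take $\theta>0$. Integrating (4) against $\prod_{j\ne i}w_j^{\theta_j-1}dw_j$ gives a finite positive multiple of $x_i\prod_{j\ne i}(x_i/x_j)^{\theta_j}$. By (1), the quantity (2) is then nonnegative. Replacing $\theta$ by $t\theta$ with $t\to\infty$ gives $\theta^T\Delta^{(i)}\theta\ge0$, which extends to $\theta\ge0$ by continuity.

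Conversely, let $f(x)=x_i\psi(\sum_{j\ne i}w_jx_j/x_i)$, where $\psi$ is smooth and convex and $\psi''$ has compact support. Its gamma matrix is $x_i\psi''vv^T$, with $v=\sum_{j\ne i}(w_jx_j/x_i)(e_j-e_i)$. Copositivity makes (3) nonnegative. We conclude by letting $\psi(t)$ tend uniformly to $(1-t)^+$. The last statement is Jensen's inequality. ∎

Now let $U$ be a centered Gaussian vector with covariance $\sigma^2I$. Put $\varepsilon=\sigma^{-2}$ and
$$\lambda_j=\varepsilon U_j\quad(j\ge1),\qquad\lambda_0=1-\sum_{j\ge1}\lambda_j,\qquad\langle\lambda\rangle=\Big(1+\sum_{j\ge1}\lambda_j^2\Big)^{1/2}.$$
A *field* is a measurable function of $\lambda$, of polynomial growth, with values in the symmetric matrices of size $n+1$. Derivatives $\nabla$ of fields are taken in $\lambda_1,\ldots,\lambda_n$.

**Definition 3.** Two fields are *equivalent*, written $A\sim B$, if $\mathbf E[A\bullet M_g(U)]=\mathbf E[B\bullet M_g(U)]$ for all $g\in C_c^\infty(\mathbb R^n)$.

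Equivalence is preserved by linear combinations with constant coefficients.

**Lemma 4.** *If $\Sigma_1,\Sigma_2\succ\sigma^2I$ and $\Delta\sim A$ for a field $A\succeq0$, then the two marginals are joined by a local volatility model.*

**Proof.** Write $u(s)=U+W_s$, where $W_s$ is a nondegenerate Gaussian vector independent of $U$. Condition on $W_s$ and apply Definition 3 to a translate of $g\in C_c^\infty$. Then (3) becomes
$$\frac d{ds}\mathbf E[g(u(s))]=\tfrac12\mathbf E[\bar A(s,u(s))\bullet M_g(u(s))],\qquad\bar A(s,u)=\mathbf E[A\mid u(s)=u].$$
This is the projection of Gyöngy (1986). The conditional law of $U$ is a nondegenerate Gaussian whose parameters are smooth in $(s,u)$, so $\bar A$ is smooth.

For $j,k\ge1$, put $a_{jk}=(e_j-e_0)^T\bar A(e_k-e_0)$. Then $a\succeq0$ and $\bar A\bullet M_g=\sum_{j,k\ge1}a_{jk}(M_g)_{jk}$. The laws of $u(s)$ therefore solve the Fokker-Planck equation with diffusion matrix $a$ and drift $-\frac12\operatorname{diag}a$.

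We now use the superposition principle (Trevisan 2016, Theorem 2.5). It applies to a weakly continuous probability solution of a Fokker-Planck equation whose coefficients are integrable against it in space and time. It states that this solution is the family of marginals of a solution to the corresponding martingale problem. Integrability holds here because $\mathbf E|A|<\infty$. By Itô's formula, the exponentials of the resulting process are positive local martingales. They have constant mean, so they are martingales. ∎

To recognize equivalent fields, we integrate by parts. Let $d_j=\partial/\partial\lambda_j$ for $j\ge1$, and $d_0=-\sum_{j\ge1}d_j$. For every $j\ge0$, the adjoint of $\partial_j$ under the law of $U$ is $\lambda_j-\varepsilon d_j$. If $H$ is a smooth field whose first two derivatives have polynomial growth, then $\mathbf E[H\bullet M_g]=\mathbf E[g\,\mathcal LH]$, where
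$$\mathcal LH=\sum_{j,k}(\lambda_j-\varepsilon d_j)(\lambda_k-\varepsilon d_k)H_{jk}-\sum_j(\lambda_j-\varepsilon d_j)H_{jj}.$$
Expanding gives
$$\mathcal LH=H\bullet Q-2\varepsilon\sum_jd_j(H\lambda)_j+\varepsilon\sum_{j,k}(d_k\lambda_j)H_{jk}+\varepsilon\sum_jd_jH_{jj}+\varepsilon^2\sum_{j,k}d_jd_kH_{jk}.$$
Hence
$$|\mathcal LH-H\bullet Q|\le C(\varepsilon+\varepsilon^2)[H],\qquad[H]=|H|+|\nabla H|+|\nabla^2H|+|\nabla(H\lambda)|. \tag{5}$$
The next lemma says that if $\mathcal LH$ is small, then $H$ is equivalent to a small field.

**Lemma 5.** *Let $H$ be as above, $k\in\{1,2\}$ and $\eta>0$. If $|\mathcal LH|\le\eta\langle\lambda\rangle^{2-k}$, then $H\sim B$ for a field with*
$$|B|\le C_\sigma\,\eta\,\langle\lambda\rangle^{-k}.$$
*When $k=1$ and $\sigma\ge1$, one can take $C_\sigma=C\sigma$.*

**Proof.** Let $G\ge0$ be locally Lipschitz, with $G$ and $\nabla_uG$ of at most exponential growth, and let $m\ge0$. The vector field $V=\langle\lambda\rangle^{-m}(\lambda_1,\ldots,\lambda_n)$ satisfies
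$$\sum_{j\ge1}\lambda_jV_j=\langle\lambda\rangle^{2-m}-\langle\lambda\rangle^{-m},\qquad\sum_{j\ge1}d_jV_j\le n\langle\lambda\rangle^{-m}.$$
Integrating $V\cdot\nabla_uG$ by parts gives the Hardy inequality
$$\mathbf E[\langle\lambda\rangle^{2-m}G]\le\mathbf E[\langle\lambda\rangle^{1-m}|\nabla_uG|]+(1+n\varepsilon)\,\mathbf E[\langle\lambda\rangle^{-m}G]. \tag{6}$$

Let $z$ be a standard Gaussian vector, $\langle z\rangle=(1+|z|^2)^{1/2}$, and $F\in C_c^\infty$. Let $\kappa$ be a median of $F(z)$ conditional on the ball $\Omega=\{\langle z\rangle^2\le2(n+1)\}$. A standard Gaussian conditioned on a convex set satisfies the Gaussian isoperimetric inequality (Bakry and Ledoux 1996), and therefore the Cheeger inequality
$$\mathbf E[|F-\kappa|;\Omega]\le2\,\mathbf E[|\nabla F|;\Omega].$$
Apply (6) with $\sigma=1$, $m=k+1$ and $G=|F-\kappa|$. The part of the last term outside $\Omega$ is at most half of the left side. The part inside $\Omega$ is controlled by the Cheeger inequality. We obtain
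$$\mathbf E[\langle z\rangle^{1-k}|F(z)-\kappa|]\le C\,\mathbf E[\langle z\rangle^{-k}|\nabla F(z)|]. \tag{7}$$

Now take $g\in C_c^\infty$ and put $F_j=e^{-u_j}\partial_jg$ for $j=0,\ldots,n$. For $l\ge1$ we have $\partial_lF_j=e^{-u_j}(M_g)_{jl}$. Under the probability with density proportional to $e^{U_j}$, the vector $U$ is a translate of $\sigma z$, and $\lambda_l=\delta_{jl}+z_l/\sigma$ for $l\ge1$. Hence
$$\tfrac12\min(1,\sigma)\langle\lambda\rangle\le\langle z\rangle\le2\max(1,\sigma)\langle\lambda\rangle,\qquad\nabla_z=\sigma\nabla_u .$$
So (7) gives constants $\kappa_j$ with
$$\mathbf E[\langle\lambda\rangle^{1-k}e^{U_j}|F_j-\kappa_j|]\le C_\sigma\,\mathbf E[\langle\lambda\rangle^{-k}|M_g|], \tag{8}$$
where $C_\sigma=C\sigma$ if $k=1$ and $\sigma\ge1$.

Put $h=g-\sum_{j=0}^n\kappa_je^{u_j}$. Then $M_h=M_g$ and $\partial_jh=e^{u_j}(F_j-\kappa_j)$ for all $j\ge0$. Since $\sum_{j\ge0}\partial_j=1$, both $|h|$ and $|\nabla_uh|$ are at most $\sum_{j\ge0}|\partial_jh|$. Applying (6) with $m=k$ and $G=|h|$, and then (8), we get
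$$|\mathbf E[H\bullet M_g]|=|\mathbf E[h\,\mathcal LH]|\le\eta\,\mathbf E[\langle\lambda\rangle^{2-k}|h|]\le C_\sigma\eta\,\mathbf E[\langle\lambda\rangle^{-k}|M_g|],$$
again with $C_\sigma=C\sigma$ in the special case. By the Hahn-Banach theorem, the functional $M_g\mapsto\mathbf E[H\bullet M_g]$ extends with the same bound to the matrix valued $L^1$ space with weight $\langle\lambda\rangle^{-k}$. The field $B$ representing the extension has the required properties. ∎

### 2.2 Main Result: Existence of a Martingale

**Theorem 6.** *There is an absolute constant $c$ with the following property. Suppose that $D_{ij}>0$ for all $i\ne j$, let $R=\max_{i\ne j}D_{ij}/\min_{i\ne j}D_{ij}$, and suppose that*
$$\Sigma_1,\Sigma_2\succeq(2nR)^cI .$$
*Then the following are equivalent:*

1. *there is a martingale with marginals $\mu_{\Sigma_1}$ and $\mu_{\Sigma_2}$;*
2. *all calendar spreads on the basket options (4) have nonnegative price;*
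3. *$\Delta$ is copositive in every numéraire;*
4. *the two marginals are joined by a local volatility model.*

By (5) and Lemma 5, we should look for a positive definite field with the same action as $\Delta$ on power payoffs. The following construction does not involve $\sigma$.

**Lemma 7.** *Let $\Delta$ be copositive in every numéraire, with $1\le D_{ij}\le R$ for $i\ne j$. There is a smooth field $A$ such that*
$$A\bullet Q=\Delta\bullet Q,\qquad A\succeq\frac{I}{C\langle\lambda\rangle},\qquad[A]\le C\langle\lambda\rangle .$$

**Proof.** Write $S=\Delta\bullet Q$ and $\tau=I\bullet Q=|\lambda|^2-1$, and define
$$\nu=\sum_j\lambda_j^-,\qquad\pi=\min_i\sum_{j\ne i}\lambda_j^+ .$$
The payoff $x^\lambda$ is concave where $\nu=0$ and convex where $\pi=0$. Both functions are 1-Lipschitz for the $\ell_1$ norm. We also have $\pi\le1+\nu$ and $\langle\lambda\rangle\le2+2\nu\le C\langle\lambda\rangle$.

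Apply (2) with $i$ the index of a largest entry, so that $\lambda_i\ge1/(n+1)$. The positive and negative parts of $\theta$ have sums $\nu$ and $\pi$, and the entries of $\Delta^{(i)}$ are at most $R$ in absolute value. We use copositivity on $\theta^+$ in the second expression in (2), and sort the products by sign in the first. This gives
$$\nu-R\pi(1+2\nu+\pi)\ \le\ S\ \le\ -\frac{\pi}{n+1}+R\nu(1+\nu). \tag{9}$$
The upper bound also holds for $\tau/2=-\sum_{j<k}\lambda_j\lambda_k$. Moreover,
$$\tau=|\lambda-e_i|^2+2(\nu-\pi)\ge(\nu-\pi)^2\quad\text{if }\nu\ge\pi. \tag{10}$$

Set
$$\alpha=\frac1{8R},\qquad\beta=\frac{\alpha}{64R(n+1)},\qquad\omega=\frac{\beta}{2n}.$$
Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Call a function *tame* if it is smooth and bounded by $C$ together with its first two derivatives. We use two tame positive semidefinite fields,
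$$P=\sum_j\zeta(-\lambda_j/\omega)\,e_je_j^T,\qquad N=\sum_{j<k}\zeta(\lambda_j/\omega)\zeta(\lambda_k/\omega)\,v_{jk}v_{jk}^T,\qquad v_{jk}=\frac{\lambda_ke_j-\lambda_je_k}{\lambda_j+\lambda_k}.$$
We have $N\lambda=0$ and
$$N\bullet Q=-\sum_{j<k}\zeta(\lambda_j/\omega)\zeta(\lambda_k/\omega)\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}\le0 .$$
This function and its first two derivatives are bounded by $C\langle\lambda\rangle$. If $\pi>0$, the second largest entry of $\lambda$ is at least $\pi/n$. If $\nu>0$, the smallest entry is at most $-\nu/n$. Therefore
$$N\bullet Q\le-\frac{\pi}{2n}\ \text{ if }\pi\ge\frac\beta2,\qquad\quad P\bullet Q\ge\frac{\nu^2}{n^2}\ \text{ if }\nu\ge\frac\beta2 . \tag{11}$$

We now build a field on each of three kinds of overlapping regions. Each field will satisfy $A\bullet Q=S$ and $A\succeq I/(C\langle\lambda\rangle)$, and will have the form
$$A=A'+\langle\lambda\rangle A'',\qquad A',A''\text{ tame},\qquad A''\lambda=0. \tag{12}$$

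*Near a single asset: $\sum_{j\ne i}|\lambda_j|\le2\alpha$.* Put
$$A=\mathbf 1\mathbf 1^T+\sum_{j\ne i}y_je_je_j^T,\qquad y_j=\frac{D_{ij}\lambda_i+\frac12\sum_{k\ne i,j}D_{jk}\lambda_k}{1-\lambda_j}.$$
Since $Q\mathbf 1=0$ and $Q_{jj}=-\lambda_j(1-\lambda_j)$, the first expression in (2) gives $A\bullet Q=S$. The numerator of $y_j$ is at least $3/4-1/8$, and the denominator lies in $[3/4,5/4]$. So $y_j\ge1/2$, the field is tame, and $A\succeq I/C$.

*Near the other convex or concave payoffs: $\nu+\pi\ge\alpha/2$ and $\min(\nu,\pi)\le2\beta$.* Put $A=(S/\tau)I$.

If $\pi\le2\beta$, then $\nu\ge\alpha/4$, so $\nu\ge\langle\lambda\rangle/C$. Inequalities (9) and (10) give $S\ge\nu-4R\beta(1+\nu)\ge\nu/2$ and $\tau\ge\nu^2/4$.

If $\nu\le2\beta$, then $\pi\ge\alpha/4$ and $\langle\lambda\rangle\le3$. By (9), both $S$ and $\tau/2$ are at most
$$-\frac{\alpha}{4(n+1)}+4R\beta\le-\frac{\alpha}{8(n+1)}.$$

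In both cases $|\tau|\ge\langle\lambda\rangle^2/C$ and $S/\tau\ge1/(C\langle\lambda\rangle)$. As $S$ and $\tau$ are quadratic polynomials, $A$ is tame.

*The remaining payoffs: $\min(\nu,\pi)\ge\beta/2$.* Put
$$A=\frac I{\langle\lambda\rangle}+L\langle\lambda\rangle N+yP,\qquad y=\frac{S-\tau/\langle\lambda\rangle-L\langle\lambda\rangle\,N\bullet Q}{P\bullet Q},$$
so that $A\bullet Q=S$. By (9) and $\pi\ge\beta/2$, we have $S-\tau/\langle\lambda\rangle\ge-C\pi\langle\lambda\rangle$. By (11), a positive constant $L\le C$ makes $y\ge0$. The numerator and denominator of $y$ are bounded by $C\langle\lambda\rangle^2$ together with their first two derivatives. The denominator is at least $\langle\lambda\rangle^2/C$, by (11). So $y$ is tame and (12) holds.

It remains to patch these fields. Split $\{\nu+\pi\le\alpha\}$ according to the index of the largest entry, and split its complement according to whether $\min(\nu,\pi)\le\beta$. Convolve the indicators of these $n+3$ sets with a product of smooth probability densities in $\lambda_1,\ldots,\lambda_n$, each a fixed bump rescaled to $[-\beta/4n,\beta/4n]$. The convolution moves $\lambda$ by at most $\beta/2$ in $\ell_1$ norm, so it gives a tame partition of unity supported in the regions above.

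The corresponding average of the local fields keeps the equation, the lower bound and the form (12). Finally, (12) implies $[A]\le C\langle\lambda\rangle$, because $A\lambda=A'\lambda$. ∎

**Proof of Theorem 6.** Clearly 4 implies 1. By Proposition 2, 1 implies 2, and 2 is equivalent to 3.

Assume 3. Since equivalence of fields is linear, we may rescale $\Delta$ so that $1\le D_{ij}\le R$ while constructing an equivalent field. Let $A$ be given by Lemma 7. The field $H=\Delta-A$ satisfies $H\bullet Q=0$ and $[H]\le C\langle\lambda\rangle$, so (5) gives $|\mathcal LH|\le C(\varepsilon+\varepsilon^2)\langle\lambda\rangle$. By Lemma 5 with $k=1$, for every $\sigma>0$,
$$\Delta\sim A+B,\qquad A\succeq\frac I{C\langle\lambda\rangle},\qquad|B|\le\frac{C_\sigma}{\langle\lambda\rangle}. \tag{13}$$
For $\sigma\ge1$, the last constant is at most $C\varepsilon\sigma=C/\sigma$. Hence $A+B\succeq0$ for some $\sigma\le C$. If $c$ is large enough, then $\Sigma_1,\Sigma_2\succ\sigma^2I$, and Lemma 4 gives 4. ∎

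### 2.3 Arbitrary Volatility Levels

When $\sigma$ is small, the error $B$ in (13) can outweigh $A$, and Section 3 shows that the equivalence in Theorem 6 then fails. However, a single additional factor absorbs the error, whatever the number of negative eigenvalues of $\Delta$.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Let $\sigma>0$, and let $\Delta_0$ be copositive in every numéraire, with forward variances $D_{ij}\le R$. Let $\xi\in\mathbb R^n$, put $\xi_0=0$, and suppose that $1\le(\xi_i-\xi_j)^2\le R$ for $0\le i<j\le n$. If $\Sigma_1,\Sigma_2\succ\sigma^2I$ and*
$$\Sigma_2-\Sigma_1=\delta\,(\Delta_0+K\xi\xi^T),\qquad\delta>0,\qquad K\ge\big(2nR(\sigma+1/\sigma)\big)^c,$$
*then the two marginals are joined by a local volatility model.*

**Proof.** We show that there is a bounded field $Y$ with
$$K_0\,\xi\xi^T\sim Y\succeq\frac I{\langle\lambda\rangle},\qquad 0<K_0\le C_\sigma. \tag{14}$$
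This is enough. Indeed, $\Delta_0+\xi\xi^T$ is copositive in every numéraire, with forward variances in $[1,2R]$. By (13), it is equivalent to a field bounded below by $-C_\sigma I/\langle\lambda\rangle$. Adding $(K-1)/K_0$ times (14) shows that $\Delta_0+K\xi\xi^T$ is equivalent to a positive semidefinite field once $K\ge1+C_\sigma K_0$. Lemma 4 then applies.

*Step 1: large exponents.* We keep the notation of Lemma 7, now with $S=\xi^TQ\xi$. For the matrix $\xi\xi^T$, the quadratic term in (2) is always nonnegative, so $S\ge\nu-R\pi$. By (11) and $N\bullet Q\le0$, we have $\pi+2n\,N\bullet Q\le\beta/2$ everywhere. On $\langle\lambda\rangle\ge4$ we therefore get
$$S-2nR\,N\bullet Q\ge\nu-\tfrac12\ge\tfrac18\langle\lambda\rangle,\qquad\tau\ge\tfrac12\langle\lambda\rangle^2 .$$
On this set, the function $y=(S-2nR\,N\bullet Q)/\tau$ satisfies
$$\frac1{C\langle\lambda\rangle}\le y\le C,\qquad|\nabla y|+|\nabla^2y|\le\frac C{\langle\lambda\rangle}.$$
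Put $\chi=\zeta(\langle\lambda\rangle/8)$ and
$$A=\chi\,(2nRN+yI)+(1-\chi)I .$$
Then $A\succeq I/(C\langle\lambda\rangle)$, and $[A]\le C$ because $N\lambda=0$. The function $(\xi\xi^T-A)\bullet Q$ vanishes for $\langle\lambda\rangle\ge8$, so it is bounded by $C$. By (5), $|\mathcal L(\xi\xi^T-A)|\le C_\sigma$. Lemma 5 with $k=2$ gives a bounded field $Y_1$ with
$$\xi\xi^T\sim Y_1\succeq\frac I{C\langle\lambda\rangle}-\frac{K_1I}{\langle\lambda\rangle^2},\qquad 0<K_1\le C_\sigma. \tag{15}$$

*Step 2: a commutator identity.* Let $b=M_g\xi$, so that $b_j=\partial_j\sum_l\xi_l\partial_lg-\xi_j\partial_jg$. For $j\ne k$,
$$\partial_kb_j-\partial_jb_k=(\xi_k-\xi_j)(M_g)_{jk}.$$
The rows of $M_g$ sum to zero, so, summing over ordered pairs,
$$\operatorname{tr}M_g=-\sum_{j\ne k}(M_g)_{jk}=2\sum_{j\ne k}\frac{\partial_kb_j}{\xi_j-\xi_k}.$$
Multiply by $\langle\lambda\rangle^{-2}$ and integrate by parts. We get $\mathbf E[\langle\lambda\rangle^{-2}\operatorname{tr}M_g]=\mathbf E[V^TM_g\xi]$, where
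$$V_j=2\sum_{k\ne j}\frac{(\lambda_k-\varepsilon d_k)\langle\lambda\rangle^{-2}}{\xi_j-\xi_k},\qquad|V|\le\frac{K_2}{\langle\lambda\rangle},\qquad K_2\le C_\sigma .$$
For any vector $v$,
$$(v^TV)(v^T\xi)\le\frac{|v|^2}{2\langle\lambda\rangle^2}+\frac{K_2^2}2(v^T\xi)^2 .$$
It follows that
$$K_2^2\,\xi\xi^T\sim K_2^2\,\xi\xi^T+\frac{2I}{\langle\lambda\rangle^2}-V\xi^T-\xi V^T\succeq\frac I{\langle\lambda\rangle^2}. \tag{16}$$
Adding $K_1$ times (16) to (15) and multiplying by $C$ proves (14). ∎

### 2.4 Complexity

For $\Sigma_1\succ0$, let $\mathcal F(\Sigma_1)$ be the set of matrices $\Sigma_2\succeq0$ such that $\mu_{\Sigma_1}$ and $\mu_{\Sigma_2}$ are the marginals of a martingale. For $n\le2$, Proposition 2 and the Black-Scholes model show that $\mathcal F(\Sigma_1)=\{\Sigma_2\succeq\Sigma_1\}$. With more assets, Theorem 8 lets us place an arbitrary copositivity problem on the boundary of this set.

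**Theorem 9.**

1. *Fix any rational $\sigma_0>0$. Given $n$ and a rational matrix $\Sigma_2\succ0$, deciding whether $\Sigma_2\in\mathcal F(\sigma_0^2I)$ is coNP-hard.*
2. *For $n\ge10$ and any $\Sigma_1\succ0$, the set $\mathcal F(\Sigma_1)$ cannot be described by finitely many linear matrix inequalities, even with auxiliary variables.*

**Proof.** Let $\Gamma$ be a symmetric $m\times m$ matrix with entries at most $b$ in absolute value, and let $n\ge2m$. Split $v\in\mathbb R^n$ as $(v',v'',v''')$ with $v',v''\in\mathbb R^m$. Define $\Delta_0$ by
$$v^T\Delta_0v=(v'+v'')^T\Gamma(v'+v'')+4b\left(|v'-v''|^2+|v'''|^2\right),$$
and put
$$\xi=(1,\ldots,m,\,-1,\ldots,-m,\,m+1,\ldots,n-m).$$
Choose $\sigma$ with $\Sigma_1\succ\sigma^2I$. Take $K$ as in Theorem 8 with $R=20b+n^2$, and take $\delta>0$ so small that
$$\Sigma_2=\Sigma_1+\delta(\Delta_0+K\xi\xi^T)\succ\sigma^2I .$$
We claim that $\Sigma_2\in\mathcal F(\Sigma_1)$ if and only if $\Gamma$ is copositive.

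For $v=(\theta,\theta,0)$ we have $\xi^Tv=0$, so
$$v^T(\Sigma_2-\Sigma_1)v=4\delta\,\theta^T\Gamma\theta. \tag{17}$$
By Proposition 2, copositivity of $\Gamma$ is necessary.

Conversely, suppose $\Gamma$ is copositive. In numéraire $0$ we must test vectors $v\ge0$, and for these $v^T\Delta_0v\ge0$. In numéraire $i\ge1$ we must test vectors with $v_i=-t\le0$ whose other entries are nonnegative with sum at most $t$. The first term of $v^T\Delta_0v$ is then at least $-4bt^2$, and the second is at least $4bt^2$. So $\Delta_0$ is copositive in every numéraire. Its forward variances are at most $20b$, and Theorem 8 proves the claim.

For part 1, take a graph on $m$ vertices with adjacency matrix $E$, and an integer $1\le k\le m$. By Motzkin and Straus (1965), the minimum of $\theta^T(I+E)\theta$ on the unit simplex is the inverse of the stability number. So $\Gamma=k(I+E)-\mathbf 1\mathbf 1^T$ is copositive exactly when the stability number is at most $k$ (de Klerk and Pasechnik 2002), which is a coNP-complete property. Use $n=2m$, $b=k$ and $\sigma=\sigma_0/2$. Both $K$ and $1/\delta$ can be chosen to be integers bounded by a polynomial in $m$, so the reduction runs in polynomial time.

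For part 2, take $m=5$. Consider the affine map sending $\Sigma_2$ to the quadratic form in $\theta$ on the left of (17). By Proposition 2, it maps $\mathcal F(\Sigma_1)$ into the cone of $5\times5$ copositive matrices. By the claim, the image contains a positive multiple of every matrix in this cone. Projections of sets defined by linear matrix inequalities remain of this form under affine maps and conic hulls (Netzer and Sinn 2009). But the cone of $5\times5$ copositive matrices is not such a projection (Bodirsky, Kummer and Thom 2022). ∎

### 2.5 Multi-Period Models

With maturities $T_1<\cdots<T_q$, martingale transitions between consecutive marginals can be composed. A martingale with all $q$ marginals thus exists exactly when one exists for each consecutive pair. If each pair satisfies the assumptions of Theorem 6, calendar spreads on the options (4) form a complete test for the whole term structure.

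## 3 Example: Impossible Forward Correlations

Take three assets and $\Sigma_2=\Sigma_1+\delta\Delta_0$, with $\delta>0$ and
$$\Delta_0=\begin{pmatrix}4&2&2\\2&1&-1\\2&-1&1\end{pmatrix}.$$
The forward correlations are $+1$, $+1$ and $-1$. The first asset is perfectly correlated with each of the other two, which are perfectly anticorrelated. No random vector has these correlations, since $v^T\Delta_0v=-4$ for $v=(1,-1,-1)$.

Yet for $\theta\ge0$,
$$\theta^T\Delta_0\theta=4\theta_1(\theta_1+\theta_2+\theta_3)+(\theta_2-\theta_3)^2\ge0 .$$
The forward variances of $\Delta_0$ are $D_{01}=D_{23}=4$, and the other four equal $1$. This pattern looks the same from each of the four assets, so $\Delta_0$ is copositive in every numéraire. Theorem 6 applies with $R=4$. There is thus an absolute constant $\sigma_*$ such that the market is reproduced by a local volatility model whenever $\Sigma_1,\Sigma_2\succeq\sigma_*^2I$, however small $\delta$ is.

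Some lower bound on the covariances is needed. For $\Sigma_1=\sigma^2I$, the price of the convex payoff $(x_1-2x_2-2x_3)^2$ has derivative $12(e^{\sigma^2}-2)$ in $\delta$ at zero. If $\sigma^2<\log2$ and $\delta$ is small, no martingale exists, although all calendar spreads on (4) are nonnegative.

Finally, let $\xi=(3,1,2)$, which is orthogonal to $v$. For any $\Sigma_1\succ0$, Theorem 8 gives a local volatility model with forward covariance $\delta(\Delta_0+K\xi\xi^T)$, for $K$ large and then $\delta$ small. Prices in this model are jointly lognormal martingales at every date, and the variance of $\log(x_1/(x_2x_3))$ strictly decreases with time.

## 4 Conclusion

When forward variances are positive and total covariances are large enough, basket options detect every calendar arbitrage between lognormal marginals, and the exact condition is copositivity in every numéraire. At any nondegenerate volatility level, the same condition is sufficient up to one additional factor. This makes the general problem coNP-hard and, from ten assets on, rules out an exact semidefinite test.

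We have not optimized the threshold in Theorem 6, and our proof gives a value far above market levels of total variance. Its true order in $n$, and whether it can be made independent of $R$, remain open.
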